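# Amortizing Wagers in Decentralized Commerce

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an escrow contract for non-digital goods in which one deposit per party secures any number of trades. We assume risk-neutral parties and a free arbiter that gives one verdict per trade and errs with probability at most $\gamma<\frac12$, given its earlier verdicts. For prices at most $x$, a deposit of $O(x/C)$ suffices, where $C$ is the Shannon capacity of the arbiter. Truthful reporting is then the unique equilibrium, and every honest party receives at least its due in expectation against any coalition. By contrast, the contract of Schwartzbach (2020) needs a wager for each disputed trade. When each party makes at most $\Delta$ trades and observes only its own, we show that the least deposit giving this guarantee in every market is

$$\Theta\left(\frac{\gamma x}{1-2\gamma}\cdot\min\left\{\sqrt\Delta,\ \frac1{1-2\gamma}\right\}\right).$$

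The lower bound holds even for contracts that are interactive, randomized, or burn money.

## 1 Introduction

A smart contract can hold the payment for a physical item, but it cannot see whether the item arrived. Schwartzbach [12] bridges this gap with a fallible arbiter. When buyer and seller disagree, each places a wager on the verdict. If the arbiter is right more often than not, a suitable wager makes honesty strictly profitable for both.

The same paper extends its contract to a market of $n$ parties and reduces the number of transaction fees from $O(n^2)$ to $O(n)$. The wagers are not reduced. Every disputed trade needs its own, so a merchant with a thousand customers must be able to fund a thousand wagers. A merchant who cannot do so forfeits payments that they have earned.

It is tempting to reuse one deposit for many disputes. However, the arbiter makes mistakes, so an honest party can lose its deposit early and have nothing left with which to defend its other trades. A dishonest party that has lost its deposit can lie at no further cost, and colluding parties can move money among themselves by staging disputes. This leads to the question: *how much must a party deposit to be protected in all of its trades at once?*

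### 1.1 Our results

Let prices be at most $x$, let $0<\gamma<\frac12$ bound the error rate of each verdict given the earlier ones, and put $\delta=1-2\gamma$. Parties are risk neutral, and we disregard fees, including those of the arbiter. We call a contract *safe* if an honest party receives at least its due in expectation, whatever the others do. The winner-rebate contract of [12, Theorem 2] is safe. With security margin $\varepsilon$, it uses a wager of

$$W=\frac{\gamma x+\varepsilon}{\delta}$$

per trade, so a party with $\Delta$ trades may need $\Delta W$.

We give a safe contract with margin $\varepsilon$ whose deposit is

$$\lambda=\frac{x+\frac43\varepsilon}{C},\qquad\text{where } C=\ln 2+\gamma\ln\gamma+(1-\gamma)\ln(1-\gamma).$$

Here $C$ is the capacity, in nats, of the binary symmetric channel with error rate $\gamma$. The deposit depends on neither the number of parties nor the number of trades, and no money is burned. A disputed payment goes to the party with the larger remaining deposit, and the verdict settles a bet sized by the smaller one. For $\gamma=0.1$ and $\varepsilon=0.8x$, a deposit of $5.7x$ covers every market. The basic contract of [12] has the same margin and needs $x$ per disputed trade.

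Two variants of the contract bring the deposit down to $O(W\min\{\sqrt\Delta,1/\delta\})$. We prove that for $\varepsilon\le\gamma x$ this is optimal up to an absolute constant, for all $\Delta$ and $\gamma$. The lower bound already holds in the multiparty setting of [12], with one trade between each pair of parties. It applies to every safe contract that obtains one verdict per trade and in which honest parties use only their knowledge of their own trades. It does not cover unsafe contracts, such as the basic contract of [12], where a false dispute costs the honest seller $2\gamma x$ in expectation.

Our contracts collect the deposit in advance and take reports simultaneously. In [12], the parties move in turn and pay wagers only when a dispute arises. We therefore compare the funds that a party needs in the worst case.

### 1.2 Related work

Asgaonkar and Krishnamachari [2] use deposits from both sides to secure a single sale of a digital good, which the contract can verify itself. Schwartzbach [13] computes optimal payments for a fixed game with noisy observations and applies this to a single physical trade. The lower bound proved there decreases with the number of observable outcomes, which in a market can be exponential in the number of trades.

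Landis and Schwartzbach [9] show that a party can break an escrow contract by committing to a threat. Safety limits such attacks, since no threat lowers the expected payout of an honest party below its due. It is a guaranteed-utility requirement of the kind studied by Csóka, Liu, Rodivilov and Teytelboym [5], from whom we take the link between individual guarantees and resistance to collusion. Csóka [4] obtains such guarantees with bounded budgets, up to an error term. Jackson and Sonnenschein [7] show that linking many decisions relaxes incentive constraints when the distribution of types is known. We assume no distribution on deliveries, and our guarantee has no error term.

The closest work on reusing collateral concerns fraud proofs. In Dave [11], the resources of an honest party grow logarithmically with the losses of the adversary. In BATTLE [10], a constant initial capital suffices because winnings fund later disputes. Both protocols settle competing claims about one computation before a referee that does not err. Our disputes concern separate facts, and the honest party loses some of them.

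We borrow the bet size, and its connection with capacity, from Kelly [8]. Charging each liar for its first lie is in the spirit of Abreu and Matsushima [1]. The lower bound uses a sum of maximized likelihoods, as in Shtarkov [14], and the bound of Spencer [15] and Fernandez de la Vega [6] on rankings of random tournaments. We know of no earlier bound, upper or lower, on how far wagers can be amortized with a fallible arbiter.

## 2 The basic contract

A *market* consists of parties $\mathsf P_1,\dots,\mathsf P_n$ and a finite ordered list of trades. A trade $e$ has a buyer, a different seller, and a price $x_e\le x$, which the buyer places in escrow. The *owner* $\theta_e$ of this escrow is the seller if the item was delivered, and the buyer otherwise. Each party knows the owners of its own trades. We call $\theta=(\theta_e)_e$ the *state*.

Besides the prices of its purchases, each party pays in a *deposit* $\lambda$. At the end, $\mathsf P_i$ receives a payout $p_i\ge0$, where $\sum_i p_i\le n\lambda+\sum_e x_e$. The *due* of $\mathsf P_i$ is

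$$D_i=\lambda+\sum_{e:\ \theta_e=\mathsf P_i}x_e .$$

A contract that collects wagers only when needed also fits this model, with $\lambda$ the most that a party can be asked to pay beyond its prices.

For each trade, the arbiter can be asked for one *verdict*, which names the buyer or the seller as owner. The arbiter is *admissible* if each verdict is wrong with probability at most $\gamma$, conditioned on everything that precedes it. Independent errors with rates $\gamma_e\le\gamma$ are an example. The contract knows $\gamma$, and it learns about $\theta$ only from the parties and the verdicts. Some restriction on correlation is needed, since $\Delta$ trades between two parties whose verdicts all fail together behave like one trade of price $\Delta x$.

The contract is parameterized by a *wager function* $w$ and proceeds as follows.

1. Each party pays in its prices and its deposit. The contract opens a *balance* of $\lambda$ for each party.
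2. The sellers ship their items.
3. The parties simultaneously submit *reports*, for instance by using commitments. A report has one entry for each trade of the party, naming its owner. A missing report is read as conceding every trade.
4. The contract processes the trades in order. If the two entries agree, it credits the escrow to the party they name. Otherwise the trade is *disputed*. Let $a$ and $b$ be the current balances of its two parties.
   - The arbiter gives a verdict. The party whose entry agrees with it is the *winner*.
   - The escrow is credited to the party with the larger of the balances $a,b$. If $a=b$, it is credited to the winner.
   - The amount $w(\min\{a,b\})$ moves from the balance of the loser to that of the winner.
5. Each party is paid its balance and the escrows credited to it.

Escrows are kept apart from balances, and all money is paid out. The *basic contract* uses

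$$w(m)=\delta\min\{m,\lambda\}.$$

Since $\delta<1$, balances stay positive.

It may seem odd that the escrow usually ignores the verdict. The point is that an honest party can be denied an escrow only when it is not the richer party, and this is when the wager is sized to its own balance. It then makes a Kelly bet, whose logarithmic return pays for the escrow.

## 3 Game-theoretic analysis

We use two notions of security. The first applies to arbitrary contracts.

**Definition 1 (Safety).** Suppose a contract prescribes an honest strategy for each party, which depends on the state only through the owners of that party's trades. The contract is *safe* if an honest $\mathsf P_i$ has $\mathbb E[p_i]\ge D_i$ for every state, every admissible arbiter, and all strategies of the other parties.

For a contract that pays out all money, safety is equivalent to saying that no coalition can expect more than its total due when the remaining parties are honest.

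The second notion adapts the strong security of [12] to simultaneous reports. Fix a state and an admissible arbiter. Write $u_i(r)$ for the expected payout of $\mathsf P_i$ under the report profile $r$, and $r^*$ for the truthful profile.

**Definition 2 (Strong security).** Let $\varepsilon>0$. The contract has *$\varepsilon$-strong security* if the following hold for every state and every admissible arbiter.

- *(Completeness)* The profile $r^*$ is the only Nash equilibrium, pure or mixed, and a party that alone submits a false report loses at least $\varepsilon$.
- *(Soundness)* In every pure profile $r\ne r^*$, some party gains at least $\varepsilon$ by switching to its truthful report.

*A note on delivery.* Under truthful reports, a seller is paid for exactly the items it delivers. It therefore loses at least $\varepsilon$ by withholding an item whose price exceeds its own valuation by $\varepsilon$ or more.

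Both notions follow from one inequality. Let $k_i(r)$ be the number of parties other than $\mathsf P_i$ whose first false entry, in the order of the list, concerns a trade with $\mathsf P_i$. We say that the contract has *reward* $\varepsilon\ge0$ if, for every state and admissible arbiter,

$$u_i(r)\ge D_i+\varepsilon\,k_i(r)\qquad\text{whenever } r_i=r_i^*. \tag{1}$$

**Lemma 1.** *A contract that pays out all money and has reward $\varepsilon$ is safe. If $\varepsilon>0$, it also has $\varepsilon$-strong security.*

*Proof.* Safety follows from (1) by conditioning on the reports of the others. Now let $r$ be any pure profile, and let $k$ be the number of liars in it. The number $k_i(r)$ does not depend on $r_i$, and $\sum_i k_i(r)=k$. Since all money is paid out, $\sum_i u_i(r)=\sum_i D_i$. Applying (1) to each profile $(r_i^*,r_{-i})$ and summing gives

$$\sum_i\big(u_i(r_i^*,r_{-i})-u_i(r)\big)\ge\varepsilon k. \tag{2}$$

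Truthful parties contribute zero to this sum. Hence if $k\ge1$, some liar gains at least $\varepsilon$ by switching, which is soundness. The case $k=1$ shows that a lone liar loses at least $\varepsilon$, so $r^*$ is an equilibrium. In any mixed equilibrium, the left side of (2) has expectation at most zero, so $k=0$ with probability one. ∎

We establish (1) with a potential function. For a parameter $B\ge\lambda$, let

$$\phi(a)=\begin{cases}\lambda+B\ln(a/\lambda)&\text{if }0<a\le\lambda,\\ a&\text{if }a\ge\lambda.\end{cases}$$

This function is increasing and concave, with $\phi(\lambda)=\lambda$ and $\phi(a)\le a$. Consider a dispute between a truthful party with balance $a$ and an opponent with balance $b$, and let $a'$ be the new balance of the truthful party. Its *net gain* is

$$\mathbb E[\phi(a')-\phi(a)]-x\Pr[\text{the opponent is credited the escrow}],$$

where both terms are conditioned on the past.

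**Lemma 2.** *Let $w(m)=\kappa\min\{m,\lambda\}$ with $0<\kappa\le\delta$, and allow any rule for crediting a disputed escrow to one of its two parties. If the net gain is always at least $\eta\min\{1,b/\lambda\}$ for some $\eta\ge0$, then the contract has reward $\frac34\eta$.*

*Proof.* Let $\mathsf P_i$ be truthful. Its undisputed trades are settled correctly. Let $a_{\rm end}$ be its final balance, and let $L$ count its disputes in which the opponent is credited the escrow. Then

$$p_i-D_i\ge a_{\rm end}-\lambda-xL\ge\phi(a_{\rm end})-\phi(\lambda)-xL. \tag{3}$$

Summing the net gains over the disputes $e$ of $\mathsf P_i$, we get

$$u_i(r)-D_i\ge\eta\sum_e\mathbb E\min\{1,b_e/\lambda\},$$

where $b_e$ is the balance of the opponent just before $e$.

Suppose the first false entry of $\mathsf P_j$ concerns a trade $e$ with $\mathsf P_i$. Then $e$ is disputed, and $\mathsf P_j$ had the true entry in each of its earlier disputes. In each of these it wagered some fraction $t\le\delta$ of its balance and won with probability at least $1-\gamma$. The reciprocal of its balance was thus multiplied, in conditional expectation, by at most

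$$\frac{1-\gamma}{1+t}+\frac{\gamma}{1-t}=\frac{1-\delta t}{1-t^2}\le1 .$$

Hence $\mathbb E[\lambda/b_e]\le1$. Since $\min\{1,z\}\ge1-\frac1{4z}$ for all $z>0$, the term for $e$ is at least $\frac34$. There are $k_i(r)$ such trades, and all other terms are nonnegative. ∎

**Theorem 1.** *Let $\varepsilon\ge0$ and $\lambda\ge(x+\frac43\varepsilon)/C$. In every market, the basic contract is safe, and it has $\varepsilon$-strong security if $\varepsilon>0$.*

*Proof.* Take $B=\lambda$, so that $\phi'(c)=\lambda/\min\{c,\lambda\}$, and write $\bar a=\min\{a,\lambda\}$. We have $\phi'(a+z)\ge\lambda/(\bar a+z)$ for $z\ge0$, and the reverse inequality for $-\bar a<z\le0$. Integrating gives

$$\phi(a+z)-\phi(a)\ge\lambda\ln(1+z/\bar a)\qquad\text{for all } z>-\bar a. \tag{4}$$

The wager is $t\bar a$, where $t=\delta\min\{a,b,\lambda\}/\bar a\le\delta$. By (4), the expected increase of $\phi$ is at least $\lambda G(t)$, where

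$$G(t)=(1-\gamma)\ln(1+t)+\gamma\ln(1-t).$$

The function $G$ is concave, with $G(0)=0$ and $G(\delta)=C$. Therefore $G(t)\ge Ct/\delta$. There are two cases.

- If $a\le b$, then $t=\delta$, and the net gain is at least $\lambda C-x$.
- If $a>b$, the truthful party is credited the escrow, and $t/\delta\ge\min\{1,b/\lambda\}$. The net gain is at least $\lambda C\min\{1,b/\lambda\}$.

So Lemma 2 applies with $\eta=\lambda C-x\ge\frac43\varepsilon$, and Lemma 1 completes the proof. ∎

Safety is a statement about expectations, so one might fear that an honest party with many trades risks a very large loss. A deposit of order $x/\delta^2$ rules this out as well.

**Lemma 3.** *If $\lambda\ge4x/\delta^2$, then in the basic contract a truthful party has $\Pr[p_i\le D_i-z]\le e^{-z/(2\lambda)}$ for all $z\ge0$, in every market and against all reports.*

*Proof.* Take $B=\lambda$. Let $Y=\phi(a)-\lambda-xL'$, where $a$ is the current balance of the party and $L'$ counts the disputes so far that it entered without being strictly richer. Initially $Y=0$, and at the end $p_i-D_i\ge Y$ by (3). Put

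$$H(t)=(1-\gamma)(1+t)^{-1/2}+\gamma(1-t)^{-1/2}.$$

This function is convex, with $H(0)=1$ and $H(\delta)=\frac12(\sqrt{1+\delta}+\sqrt{1-\delta})\le1-\delta^2/8$. By (4), a dispute multiplies $e^{-Y/(2\lambda)}$ in conditional expectation by at most $H(t)\le1$ if $a>b$, and by at most $H(\delta)e^{x/(2\lambda)}\le1$ otherwise. Markov's inequality gives the claim. ∎

## 4 Wager functions

The basic contract deposits more than necessary when parties have few trades, or when the arbiter is very accurate. In this section we treat these two cases.

### 4.1 Flat wagers

Suppose each party takes part in at most $\Delta$ trades. Let

$$K=\lceil2\sqrt\Delta\rceil,\qquad s=\frac{\frac54x+2\varepsilon}{\delta},\qquad\lambda=Ks,$$

and let $w(m)=s$ for $m>0$ and $w(0)=0$. All balances are nonnegative multiples of $s$. A party whose balance reaches zero is *ruined*, and it remains so.

**Lemma 4.** *With flat wagers, the contract has reward $\varepsilon$.*

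*Proof.* Let $\mathsf P_i$ be truthful, and let $N$ count its disputes with a nonzero wager. Its expected final balance is at least $\lambda+\delta s\,\mathbb E N$.

To bound the probability of ruin, let $\psi(a)=\max\{\lambda-a,0\}^2$. This function is nonincreasing and satisfies $\psi(a+s)+\psi(a-s)\le2\psi(a)+2s^2$. A wager won with probability at least $\frac12$ therefore increases $\psi$ by at most $s^2$ in expectation. Since $\psi(\lambda)=0$ and $\psi(0)=\lambda^2$,

$$\Pr[\text{ruin}]\le\frac{s^2\,\mathbb EN}{\lambda^2}\le\frac{\mathbb EN}{4\Delta}. \tag{5}$$

If only the opponent is ruined, the escrow goes to $\mathsf P_i$. So $\mathsf P_i$ is denied at most $N$ escrows before its own ruin and at most $\Delta$ after it. This gives

$$u_i(r)-D_i\ge\delta s\,\mathbb EN-x\big(\mathbb EN+\Delta\Pr[\text{ruin}]\big)\ge\big(\delta s-\tfrac54x\big)\mathbb EN=2\varepsilon\,\mathbb EN .$$

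Now suppose the first false entry of $\mathsf P_j$ concerns a trade $e$ with $\mathsf P_i$. Both parties have only true entries before $e$. By the argument for (5), applied to the trades before $e$, each is ruined by then with probability at most $\frac14$. So $e$ carries a nonzero wager with probability at least $\frac12$, and $\mathbb EN\ge\frac12k_i(r)$. ∎

### 4.2 Accurate arbiters

Suppose $\gamma\le\frac1{20}$. Let

$$\bar x=x+\varepsilon/\gamma,\qquad\lambda=40\gamma\bar x,\qquad w(m)=\tfrac12\min\{m,\lambda\}.$$

We also change the crediting rule. If both balances exceed $\lambda/2$ before the verdict, the escrow goes to the winner. Otherwise it is credited as before.

**Lemma 5.** *For $\gamma\le\frac1{20}$, this contract has reward $\varepsilon$ in every market.*

*Proof.* We apply Lemma 2 with price bound $\bar x$, with $\kappa=\frac12\le\delta$, and with $B=6\bar x\ge\lambda$. It suffices to verify its hypothesis for $\eta=2\gamma\bar x$, since $\frac34\eta\ge\varepsilon$.

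Suppose first that $a\le\lambda/2$. The wager is $ta$ with $t=\min\{a,b\}/(2a)\le\frac12$, so the balance stays below $\lambda$. We have $G(\frac12)\ge\frac{19}{20}\ln\frac32-\frac1{20}\ln2>\frac13$. By concavity, the expected increase of $\phi$ is at least $BG(t)\ge4\bar xt$.

- If $a\le b$, then $t=\frac12$, and the net gain is at least $2\bar x-\bar x\ge\eta$.
- If $a>b$, the truthful party is credited the escrow, and the net gain is at least $2\bar xb/a\ge\eta b/\lambda$.

Now suppose that $a>\lambda/2$, and let $s$ be the wager. The balance stays above $\lambda/4$, where the slope of $\phi$ lies between $1$ and $4B/\lambda=3/(5\gamma)$. The expected increase of $\phi$ is thus at least $(1-\gamma-\frac35)s\ge s/3$.

- If $b\le\lambda/2$, the truthful party is credited the escrow and $s=b/2$. The net gain is at least $b/6\ge\eta b/\lambda$.
- If $b>\lambda/2$, then $s\ge\lambda/4=10\gamma\bar x$, and the escrow is denied with probability at most $\gamma$. The net gain is at least $\frac{10}3\gamma\bar x-\gamma\bar x\ge\eta$. ∎

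Choosing the best of the three contracts gives the following.

**Theorem 2.** *Let $0<\gamma<\frac12$ and $\varepsilon>0$. Every market in which each party takes part in at most $\Delta\ge1$ trades has a safe contract with $\varepsilon$-strong security and deposit*

$$\lambda\le75\cdot\frac{\gamma x+\varepsilon}{\delta}\cdot\min\Big\{\sqrt\Delta,\frac1\delta\Big\}.$$

*Proof.* Recall that $W=(\gamma x+\varepsilon)/\delta$. If $\gamma\le\frac1{20}$, Lemma 5 gives $\lambda=40(\gamma x+\varepsilon)\le40W$. Otherwise $x\le20\gamma x$. Pinsker's inequality gives $C\ge\delta^2/2$, so Theorem 1 yields $\lambda\le40W/\delta$. Lemma 4 yields $\lambda\le3\sqrt\Delta\,(25\gamma x+2\varepsilon)/\delta\le75W\sqrt\Delta$. Lemma 1 turns each reward into the stated security. ∎

## 5 Lower bound

In this section we consider the *complete market*, in which each pair of the $n$ parties makes one trade of price $x$. The contract is now arbitrary. It may use any number of rounds and any randomness, obtain verdicts on undisputed trades, move money between parties who never traded, and burn money. We assume only that it is safe and has deposit $\lambda$.

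The idea is to let $k$ parties each claim all of their trades with one another. Any one of them could be honest, so each must be paid well on the verdicts that its honesty makes likely. We show that these sets of verdicts overlap too much for a small deposit to pay for all of them.

A *tournament* $\sigma$ on $k$ parties selects one member of each pair. A ranking of the parties *agrees* with $\sigma$ on a pair if $\sigma$ selects the higher-ranked member. Let $A(\sigma)$ be the largest number of agreements achieved by any ranking, and define

$$\omega(\sigma)=(1-\gamma)^{A(\sigma)}\gamma^{\binom k2-A(\sigma)},\qquad Z_k=\sum_\sigma\omega(\sigma).$$

Thus $\omega(\sigma)$ is the largest probability of obtaining $\sigma$ from a ranking by reversing each pair independently with probability $\gamma$. We have $Z_1=1$ and $Z_2=2(1-\gamma)$.

**Lemma 6.** *If the complete market on $n$ parties has a safe contract with deposit $\lambda$, then for $2\le k\le n$,*

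$$\frac{Z_k}{Z_{k-1}}\ge\frac{\lambda+(k-1)x}{\lambda+\frac12(k-1)x}.$$

*Proof.* Call $\mathsf P_1,\dots,\mathsf P_k$, and the trades among them, *inner*. Call all other parties and trades *outer*. For each outer trade, fix an owner that is an outer party.

We fix the following strategies, which do not depend on the actual state. An outer party plays its honest strategy for the fixed owners. An inner party plays the honest strategy of a party that owns all of its inner trades and none of its outer trades. For a tournament $\sigma$ on the inner parties, let $q_i(\sigma)\ge0$ be the expected payout of $\mathsf P_i$ when the inner verdicts are $\sigma$ and the outer verdicts name the fixed owners.

First, suppose that the inner owners are given by $\sigma$ and that the arbiter never errs. All outer parties are then honest. By safety, they receive in expectation at least their deposits and all outer escrows. What remains bounds the inner payouts, so for every $\sigma$,

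$$\sum_{i\le k}q_i(\sigma)\le k\lambda+\binom k2x. \tag{6}$$

Second, fix an inner party $\mathsf P_i$ and a tournament $\tau$ on the other $k-1$ inner parties. Suppose that $\mathsf P_i$ owns all of its inner trades, and that the other inner owners are given by $\tau$. Let the arbiter err independently with probability $\gamma$ on the inner trades of $\mathsf P_i$, and nowhere else. This arbiter is admissible, and $\mathsf P_i$ is honest. Writing $h(\rho)$ for the probability that the verdicts on these $k-1$ trades are $\rho$, safety gives

$$\sum_\rho h(\rho)\,q_i(\rho,\tau)\ge\lambda+(k-1)x. \tag{7}$$

Ranking $\mathsf P_i$ first, and the others optimally for $\tau$, shows that $\omega(\rho,\tau)\ge h(\rho)\,\omega(\tau)$. Multiplying (7) by $\omega(\tau)$ and summing over $\tau$ therefore gives

$$\sum_\sigma\omega(\sigma)\,q_i(\sigma)\ge Z_{k-1}\big(\lambda+(k-1)x\big).$$

We sum this over $i\le k$ and apply (6) to obtain $Z_k\big(k\lambda+\binom k2x\big)\ge kZ_{k-1}\big(\lambda+(k-1)x\big)$, which is the claim. ∎

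It remains to show that $Z_k$ grows slowly. For a tournament on $m$ parties, let $f(\sigma)=2A(\sigma)-\binom m2$. This is the largest excess of agreements over disagreements achieved by a ranking. We use two standard inequalities (see [3]):

- The maximum of $T$ sums, each of at most $R$ independent uniform signs, has expectation at most $\sqrt{2R\ln T}$.
- If a function $f$ of $N$ independent variables changes by at most $2$ when one variable changes, then $\mathbb Ee^{\beta(f-\mathbb Ef)}\le e^{\beta^2N/2}$ for all $\beta$.

The next lemma is the bound of Spencer [15] and Fernandez de la Vega [6]. We include a proof to fix the constant.

**Lemma 7.** *A uniformly random tournament on $m$ parties has $\mathbb Ef\le8m^{3/2}$.*

*Proof.* Given a ranking, label the party of rank $j\in\{0,\dots,m-1\}$ by the binary expansion of $j/m$. A pair has *level* $\ell\ge1$ if its labels first differ in digit $\ell$. The ranks in such a pair differ by less than $m2^{1-\ell}$, so at most $m^22^{1-\ell}$ pairs have level $\ell$.

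The first $\ell$ digits of all labels determine which pairs have level $\ell$ and how each of them is ranked. There are at most $2^{\ell m}$ choices for these digits. The largest excess that a ranking achieves on its pairs of level $\ell$ thus has expectation at most

$$\sqrt{2\cdot m^22^{1-\ell}\cdot\ell m\ln2}=2\sqrt{\ln2}\;m^{3/2}\sqrt{\ell\,2^{-\ell}}.$$

With $g=2^{-1/2}$, Cauchy–Schwarz gives $\sum_{\ell\ge1}\sqrt\ell\,g^\ell\le g/(1-g)^{3/2}<4.5$. Summing over the levels proves the claim, since $9\sqrt{\ln2}<8$. ∎

**Lemma 8.** *If $\delta\le\frac12$ and $m\le1/\delta^2$, then $\ln Z_m\le10\,\delta\,m^{3/2}$.*

*Proof.* Let $N=\binom m2$ and $\beta=\frac12\ln\frac{1+\delta}{1-\delta}$. For $\delta\le\frac12$ we have $\beta\le1.1\delta$. Since $1-\gamma=\frac{1+\delta}2$ and $\gamma=\frac{1-\delta}2$,

$$\omega(\sigma)=2^{-N}(1-\delta^2)^{N/2}e^{\beta f(\sigma)}.$$

Hence $Z_m\le\mathbb Ee^{\beta f}$ for a uniformly random tournament. Reversing one pair changes $f$ by at most $2$. By Lemma 7,

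$$\ln Z_m\le\beta\,\mathbb Ef+\tfrac12\beta^2N\le8.8\,\delta m^{3/2}+0.31\,\delta^2m^2 .$$

Finally, $\delta\sqrt m\le1$ gives $\delta^2m^2\le\delta m^{3/2}$. ∎

**Theorem 3.** *Let $n\ge2$ and $0<\gamma<\frac12$. Every safe contract for the complete market on $n$ parties has deposit*

$$\lambda\ge\frac1{20000}\cdot\frac{\gamma x}{\delta}\cdot\min\Big\{\sqrt n,\frac1\delta\Big\}.$$

*Proof.* Lemma 6 with $k=2$ says that $2(1-\gamma)(\lambda+x/2)\ge\lambda+x$, that is,

$$\lambda\ge\gamma x/\delta. \tag{8}$$

Let $M=\lfloor(160\delta)^{-2}\rfloor$. If $M<2$, then $1/\delta<160\sqrt2$, and (8) suffices.

Otherwise let $m=\min\{n,M\}\ge2$. We multiply the inequalities of Lemma 6 for $k=2,\dots,m$ and use $\ln(y/z)\ge(y-z)/y$ to get

$$\ln Z_m\ge\sum_{j=1}^{m-1}\frac{jx/2}{\lambda+jx}\ge\frac{xm^2}{8(\lambda+mx)}.$$

Lemma 8 applies to this $m$, and it yields $\lambda+mx\ge x\sqrt m/(80\delta)$. Since $\sqrt m\le1/(160\delta)$, the term $mx$ is at most half of the right side. Hence $\lambda\ge x\sqrt m/(160\delta)$.

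Finally, $M\ge\frac12(160\delta)^{-2}$ gives $\sqrt m\ge\min\{\sqrt n,1/\delta\}/(160\sqrt2)$. The claim follows from $x\ge2\gamma x$ and $160^2/\sqrt2<20000$. ∎

We have not optimized the constant. Note that (8) is exactly the wager of the winner-rebate contract at $\varepsilon=0$. That contract is therefore optimal among safe contracts for a single trade. For many trades we obtain the following.

**Theorem 4.** *Let $\Delta\ge1$ and $0<\gamma<\frac12$. The least deposit for which there is a safe contract in every market with prices at most $x$ and at most $\Delta$ trades per party is*

$$\Theta\left(\frac{\gamma x}{1-2\gamma}\cdot\min\left\{\sqrt\Delta,\ \frac1{1-2\gamma}\right\}\right),$$

*with absolute implied constants. The same holds if we also require $\varepsilon$-strong security for some $0<\varepsilon\le\gamma x$.*

*Proof.* Apply Theorem 2 with $\varepsilon=\gamma x$, and Theorem 3 with $n=\Delta+1$. ∎

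## 6 Conclusion

We have shown that the wagers of an escrow contract can be amortized along with its transaction fees, provided that the error bound of the arbiter holds given its earlier verdicts. Safety for $\Delta$ trades per party costs on the order of $\sqrt\Delta$ single-trade wagers until $\Delta$ reaches about $(1-2\gamma)^{-2}$. Beyond that point, further trades need no further deposit. No safe contract in our model improves on this by more than a constant factor.

**Future work.** We leave open the best constant in front of $x/C$, and the optimal deposit for margins $\varepsilon$ much larger than $\gamma x$. We have also not treated arbiters who charge for each verdict, where a party with an exhausted balance can impose costs on others.
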